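# Sharp Accuracy of the Improved Laplace Approximation, and a Convergent Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved Laplace approximation of Ruli, Sartori and Ventura replaces a $d$-dimensional integral by $d$ scalar ones. Its relative error is known to be $O(n^{-3/2})$ when $d$ is fixed and the sample size $n$ diverges. We show that the error in the log-integral is $O(d^3/n^2)$, and that this rate is attained. Hence the method is fourth-order accurate in fixed dimension, and its exact worst-case range of consistency is $d=o(n^{2/3})$. We then introduce an iterated version, based only on minimisations and scalar integrals, whose error after $k$ iterations is $O(d^{k+1}/n^k)$. For analytic integrands we obtain a bound uniform in $k$. It gives vanishing relative error even when $d$ is a small constant multiple of $n$, a regime that Laplace expansions of fixed order do not reach.

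## 1 Background

Marginal likelihoods, both in Bayesian model choice and in models with random effects, are integrals of the type
$$I=\int_{\mathbb R^d}e^{-h(x)}\,dx,$$
where $h$ grows with the sample size $n$. If $h$ has a unique minimum $\hat x$, with positive definite Hessian $\hat V$, Laplace's formula is $I^{L}=(2\pi)^{d/2}|\hat V|^{-1/2}e^{-h(\hat x)}$. For fixed $d$ its relative error is $O(n^{-1})$.

Ruli, Sartori and Ventura (2016), henceforth RSV, start from the identity $I=e^{-h(\hat x)}/p(\hat x)$, where $p=e^{-h}/I$ (Chib, 1995). They factor $p$ into scalar conditional densities, approximate each as in Tierney and Kadane (1986), and re-normalise it. Their Theorem 2.1 states that the product $\hat p^{iL}$ satisfies $p(\hat x)=\hat p^{iL}(\hat x)\{1+O(n^{-3/2})\}$ for fixed $d$. Their evidence for large $d$ is numerical.

Theory in growing dimension has concentrated on the standard formula and its Taylor corrections. Shun and McCullagh (1995) give a formal expansion. Tang and Reid (2021) treat joint and marginal densities, and Katsevich (2024) expansions of every order, in regimes with $d^2/n\to0$. The strongest general result known to us is that of Katsevich and Katsevich (2026). For each fixed $k$, they approximate $\log I$ with error $O(d^{k+1}/n^k)$ when this quantity is small. Their formula uses derivatives up to order $2k$, and their bound has extra logarithmic factors when $d\le\log n$. It covers $d\le n^{1-a}$ for every $a>0$, but not $d$ proportional to $n$.

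In this paper we prove three results.

1. The unmodified RSV approximation $I^{iL}$ satisfies $|\log(I/I^{iL})|\le Cd^3/n^2$ for $d\le cn$. The rate is sharp in both $d$ and $n$.
2. An iterated version $I^{(k)}$, whose definition involves no derivatives beyond $\hat V$, satisfies $|\log(I/I^{(k)})|\le C_kd^{k+1}/n^k$.
3. For analytic $h$, a local form of the iteration has error at most $d\{C(d+k^8)/n\}^k$, with $C$ independent of $k$. About $\log n$ iterations therefore give consistency throughout $d\le cn$.

Section 2 contains the method and the proofs. Section 3 shows by examples that the rates are attained, and Section 4 discusses limitations.

## 2 The improved Laplace approximation and its iteration

### 2.1 Setting

Let $A$ be lower triangular with $AA^T=n\hat V^{-1}$, and put $f(x)=\{h(\hat x+Ax)-h(\hat x)\}/n$. A triangular change of variables preserves the order of conditioning, so it leaves $I/I^{iL}$ unchanged. We may therefore take
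$$h=nf,\qquad f(0)=0,\qquad \nabla f(0)=0,\qquad \nabla^2f(0)=\mathrm{Id}.$$
The function $f$ may depend on $n$ and $d$. Write $N=(n/2\pi)^{1/2}$.

For $y\in\mathbb R^q$, let $F_q(y)=\min_zf(y,z)$, attained at $\hat z_y$, and set
$$\ell_q(y)=\tfrac12\log\det\nabla_z^2f(y,\hat z_y),\qquad L_q=F_q+\ell_q/n,$$
with $\ell_d=0$. Since $L_q(0)=0$, the RSV approximation is
$$I^{iL}=\frac1{\hat p^{iL}(0)}=\prod_{q=1}^d\int_Je^{-nL_q(0,t)}\,dt,\tag{1}$$
where $(0,t)=(0,\dots,0,t)\in\mathbb R^q$ and $J$ is the range of integration.

Derivatives are measured in the Euclidean operator norm of multilinear maps. We use the following conditions, for positive constants $r,M,\kappa$.

* **(A1$_s$)** On $|x|<r$, $f$ is $C^s$ and its derivatives of orders $3,\dots,s$ have norm at most $M$.
* **(A1$_\omega$)** $f$ extends holomorphically to the ball $|x|<r$ of $\mathbb C^d$, with $|f|\le M$ there.
* **(A2)** $f(x)\ge\kappa\min(1,|x|^2)$ on $\mathbb R^d$, and $N^d\int_{|x|>1}e^{-nf}\le e^{Md-\kappa n}$.
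* **(A3)** $J\supseteq[-r,r]$, and $e^{-nL_q(0,t)}\le e^{Md-\kappa n\min(1,t^2)}/(1+t^2)$ for all $q$ and $t\in J$.

For fixed $d$, (A1$_6$) and (A2) are smoothness and separation conditions of the kind used by Kass, Tierney and Kadane (1990). Condition (A3) controls the tails in (1), which could otherwise diverge when $J=\mathbb R$. If $J$ is a sufficiently short fixed interval about zero, it follows from (A1$_3$) and (A2), after adjusting the constants.

Below, $c$, $c'$, $C$ and the constants in $O(\cdot)$ never depend on $d$ or $n$. Under either form of (A1), together with (A2), comparison with Gaussian integrals gives, for each small fixed $\delta$ and $d\le cn$,
$$N^d\int_{|x|\le\delta}e^{-nf}\ge e^{-Cd},\qquad N^d\int_{|x|>\delta}e^{-nf}\le e^{Cd-c'n}.\tag{2}$$
For small $c$, the region $|x|>\delta$ thus carries a fraction at most $e^{-cn}$ of $I$.

### 2.2 The iteration

Let $p_j(t\mid x_{1:j-1})$ be the conditional densities of $p$. We replace evaluation at the mode by the identity
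$$I=\max_x\frac{e^{-nf(x)}}{\prod_{j=1}^d\max_tp_j(t\mid x_{1:j-1})}.\tag{3}$$
It holds because $e^{-nf}=I\prod_jp_j$. The ratio is therefore at most $I$, with equality when each $x_j$ is the mode of its conditional density. The same identity, with leading coordinates held fixed, gives the marginal densities. Approximate conditional densities can thus be used to produce new ones.

For a function $G(y,t)$ minimised in the scalar $t$ at $m=m(y)$, and for $0<w\le\infty$, define
$$\Psi[G](y)=-\log\int_{-w}^we^{-n\{G(y,m+v/\sqrt n)-G(y,m)\}}\frac{dv}{\sqrt{2\pi}}.$$
When $w=\infty$, $Ne^{\Psi[G](y)}$ is the maximum of the density proportional to $e^{-nG(y,\cdot)}$. By Taylor's formula,
$$\Psi[G](y)=-\log\int_{-w}^we^{-v^2a(y,v/\sqrt n)/2}\frac{dv}{\sqrt{2\pi}},\qquad a(y,\tau)=2\int_0^1(1-\theta)\,\partial_t^2G(y,m+\theta\tau)\,d\theta.\tag{4}$$

> **Scheme 1.** The iterated approximation.
>
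> **Step 1.** Set $\psi_j^0=0$ for $1\le j\le d$. Repeat Steps 2 and 3 for $i=0,1,\dots$
>
> **Step 2.** For $0\le q\le d$ and $y\in\mathbb R^q$, put
> $$f_q^i(x)=f(x)+\frac1n\sum_{j>q}\psi_j^i(x_{1:j-1}),\qquad G_q^i(y)=\min_zf_q^i(y,z).$$
> Let $P_q^i(y)=(y,z)$ be the minimising point.
>
> **Step 3.** Put $\psi_j^{i+1}=\Psi[G_j^i]$, where $m(y)$ is the $j$th coordinate of $P_{j-1}^i(y)$.
>
> **Step 4.** At level $k$, return $I^{(k)}=N^{-d}\exp(-nG_0^k)$.

For $q\le j$, the difference $f_q^i-f_j^i$ depends only on $x_{1:j-1}$. Hence $m(y)$ does minimise $G_j^i(y,\cdot)$, and
$$G_{j-1}^i(y)=G_j^i(y,m(y))+\psi_j^i(y)/n,\qquad G_d^i=f.\tag{5}$$

### 2.3 Smooth integrands

In this subsection $w=\infty$ and $\epsilon=d/n$. Let $\|g\|_s$ be the largest supremum norm of the derivatives of $g$ of orders $0,\dots,s$. Call $G$ *$s$-regular* if it is $C^s$ on the whole space, $\nabla^2G\succeq\mathrm{Id}/4$ and $\|\nabla^2G\|_{s-2}\le C$. In these norms, the rules for differentiating products, compositions and matrix inverses give bounds free of the dimension.

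**Lemma 2.1.** *Let $s\ge2$, let $G(y,z)$ be $s$-regular, let $P(y)$ be its minimising point for fixed $y$, and put $\bar G=G\circ P$. In statements about $\Psi$, $z$ is scalar.*

*(i) $\bar G$ is $s$-regular, $\|\nabla P\|_{s-2}\le C$ and $\|\Psi[G]\|_{s-2}\le C$. If $s\ge4$, then*
$$\|\Psi[G]-\tfrac12\log(\partial_z^2G\circ P)\|_{s-4}\le C/n.$$

*(ii) Suppose $G$ is $(s+1)$-regular and $G'=G+u$ is $s$-regular, with corresponding $P'$ and $\bar G'$. Then each of*
$$\|P'-P\|_{s-1},\qquad\|\bar G'-\bar G\|_s,\qquad\|\Psi[G']-\Psi[G]\|_{s-2}$$
*is at most $C\|u\|_s$.*

**Proof.** (i) Write $P=(y,z(y))$. Repeated differentiation of $\nabla z=-(G_{zz}^{-1}G_{zy})\circ P$ bounds $\nabla P$. We have $\nabla\bar G=G_y\circ P$, and $\nabla^2\bar G$ is a Schur complement of $\nabla^2G$. Thus $\bar G$ is $s$-regular.

In (4), $a\ge1/4$ and $\|a\|_{s-2}\le C$. Let $\Phi(y,\sigma)$ be (4) with $n^{-1/2}$ replaced by $\sigma$. The integral is bounded below, and the derivatives of its integrand up to order $s-2$ are dominated by a polynomial times $e^{-v^2/8}$. Hence $\|\Phi\|_{s-2}\le C$. Moreover, $\Phi$ is even in $\sigma$ and $\Phi(y,0)=\frac12\log a(y,0)$. Taylor's formula in $\sigma$ gives the last claim.

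(ii) Subtracting the stationarity equations, and then the formulae for the gradients, gives
$$B_z(z'-z)=-u_z\circ P',\qquad\nabla(\bar G'-\bar G)=u_y\circ P'+B_y(z'-z).$$
Here $B_z$ and $B_y$ are the averages of $G_{zz}$ and $G_{yz}$ over the segment from $P$ to $P'$. They are bounded in $\|\cdot\|_{s-1}$, and $B_z\succeq\mathrm{Id}/4$. Together with $|\bar G'-\bar G|\le\|u\|_0$, this proves the first two bounds.

The difference $a'-a$ is an average of $\partial_z^2u$, plus $z'-z$ times an average of $\partial_z^3G$. So $\|a'-a\|_{s-2}\le C\|u\|_s$. Finally,
$$\Psi[G']-\Psi[G]=\int_0^1E_\theta\{v^2(a'-a)/2\}\,d\theta,$$
where $E_\theta$ refers to the density proportional to $\exp[-v^2\{a+\theta(a'-a)\}/2]$. Differentiating with the same domination as before gives the third bound. $\square$

To make all minimisations well defined, we taper $f$. Fix a smooth $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$, and put
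$$\tilde f(x)=|x|^2/2+\chi(|x|^2/\delta^2)\{f(x)-|x|^2/2\}.$$
Under (A1$_s$), $\nabla^2\tilde f=\mathrm{Id}+O(\delta)$. We fix $\delta<\min(1,r/2)$ so that its eigenvalues lie in $[1/2,3/2]$. Then $\tilde f$ is $s$-regular and also satisfies (2). Replacing $f$ by $\tilde f$ changes $\log I$ by $O(e^{-cn})$.

**Theorem 2.2.** *Let $k\ge1$, assume (A1$_{2k+2}$) and (A2), and apply Scheme 1 to $\tilde f$. There are $c,C>0$, depending only on $k,r,M,\kappa$, such that*
$$|\log(I/I^{(k)})|\le C\,d^{k+1}/n^k\qquad\text{whenever }d\le cn.$$

**Proof.** We may assume $f=\tilde f$. Put $s=2k+2$. We claim that
$$\|\psi_j^i-\psi_j^{i-1}\|_{s-2i}\le C\epsilon^{i-1},\qquad1\le i\le k+1.\tag{6}$$
For $i=1$ this is Lemma 2.1(i). Suppose it holds up to some $i\le k$. For small $\epsilon$, the functions $f_q^l$, and hence $G_q^l$, are then $(s-2l)$-regular for all $l\le i$. Also $\|f_q^i-f_q^{i-1}\|_{s-2i}\le C\epsilon^i$. Lemma 2.1(ii) gives the same bound for $G_q^i-G_q^{i-1}$, and a second application gives (6) at level $i+1$.

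Let $\hat p_j(t\mid y)$ be the density proportional to $e^{-nG_j^k(y,t)}$. By (5),
$$\hat p_j(t\mid y)=N\exp\big[-n\{G_j^k(y,t)-G_{j-1}^k(y)\}+\psi_j^{k+1}(y)-\psi_j^k(y)\big].\tag{7}$$
The product over $j$ telescopes. By (6), uniformly in $x$,
$$e^{-nf(x)}=I^{(k)}\,e^{O(d\epsilon^k)}\prod_{j=1}^d\hat p_j(x_j\mid x_{1:j-1}).$$
The last product integrates to one, which proves the theorem. $\square$

We now return to the original method.

**Theorem 2.3.** *Assume (A1$_6$), (A2) and (A3). There are $c,C>0$, depending only on $r,M,\kappa$, such that*
$$\left|\log\frac{p(\hat x)}{\hat p^{iL}(\hat x)}\right|=\left|\log\frac I{I^{iL}}\right|\le C\,\frac{d^3}{n^2}\qquad\text{whenever }d\le cn.$$
*In particular, $p(\hat x)=\hat p^{iL}(\hat x)\{1+O(n^{-2})\}$ for fixed $d$.*

**Proof.** We first reduce to the tapered function. Choose $\delta'>0$ with $\frac34\delta'^2<\min(\kappa,\frac14)\delta^2$. For $|t|\le\delta'$, both $f$ and $\tilde f$ are smaller at $(0,t,0)$ than anywhere in $|x|\ge\delta$. They therefore have the same conditional minimum and the same $L_q(0,t)$.

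For $\tilde f$ we have $t^2/4-C\epsilon\le L_q(0,t)\le3t^2/4+C\epsilon$. So the range $|t|\le\delta'$ contributes at least $N^{-1}e^{-Cd}$ to each factor of (1). The remaining range contributes at most $e^{Cd-c'n}$, for $\tilde f$ by these bounds and for $f$ by (A3). At a cost of $O(de^{-cn})$ we may thus assume $f=\tilde f$ and $J=\mathbb R$. By Theorem 2.2, it suffices to compare $I^{iL}$ with $I^{(2)}$.

Let $\lambda_j(y)=\frac12\log\partial_t^2F_j(y,t)$, evaluated at the minimum in $t$. Like $\psi_j^i$, we also regard it as a function on $\mathbb R^d$. Factoring the determinant into successive Schur complements gives
$$\ell_q=\sum_{j>q}\lambda_j\circ P_q^0.\tag{8}$$
Lemma 2.1(i) gives $\|\psi_j^1\|_4\le C$ and $\|\psi_j^1-\lambda_j\|_2\le C/n$.

Let $P_{q,\theta}$ be the conditional minimising point of $f+\theta(f_q^1-f)$. Differentiating the minimum with respect to $\theta$, we obtain
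$$G_q^1-F_q=\frac1n\sum_{j>q}\int_0^1\psi_j^1\circ P_{q,\theta}\,d\theta.$$
By Lemma 2.1(ii), $\|P_{q,\theta}-P_q^0\|_3\le C\epsilon$. Comparison with (8) yields $\|G_q^1-L_q\|_2\le C\epsilon^2$. Since $G_q^1$ is 4-regular and $L_q$ is 2-regular, the same lemma gives
$$\|\Psi[L_q]-\psi_q^2\|_0\le C\epsilon^2.\tag{9}$$

It remains to account for the different centres of the two methods. Suppose $\phi$ is 3-regular, with zero gradient and identity Hessian at the origin, and $\|u\|_2\le C\epsilon$. Then $\phi+u$ is minimised within distance $C\epsilon$ of the origin, where its Hessian is $\mathrm{Id}+O(\epsilon)$. Consequently
$$\min(\phi+u)=\phi(0)+u(0)-\tfrac12|\nabla u(0)|^2\{1+O(\epsilon)\}.\tag{10}$$

Put $g=\sum_j\nabla\lambda_j(0)$, so that $|g|\le Cd$. The vector $\partial_qP_q^0(0)$ is the $q$th unit vector, and $\lambda_j$ depends only on $x_{1:j-1}$. Thus (8) gives $\partial_q\ell_q(0)=g_q$. Applying (10) to each $L_q(0,\cdot)$, and using (9),
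$$-\log(N^dI^{iL})=\sum_q\Big\{\Psi[L_q](0)+n\min_tL_q(0,t)\Big\}=\sum_q\psi_q^2(0)-\frac{|g|^2}{2n}+O(d\epsilon^2).$$
By (6), $\sum_j\nabla\psi_j^2(0)=g+O(d\epsilon)$. Applying (10) to $f_0^2$,
$$-\log(N^dI^{(2)})=n\min f_0^2=\sum_j\psi_j^2(0)-\frac{|g|^2}{2n}+O(d\epsilon^2).$$
The two expressions agree to order $d\epsilon^2=d^3/n^2$. $\square$

### 2.4 Analytic integrands

The proof of Theorem 2.2 loses two derivatives per iteration and gives no useful control for growing $k$. Under analyticity this can be overcome.

We now apply Scheme 1 to $f$ itself, with $w=n^{1/4}$ and local minimisation. That is, $P_q^i(y)$ is the stationary point of $f_q^i(y,\cdot)$ nearest to $P_q^{i-1}(y)$, or to $(y,0)$ when $i=0$. The proof shows that these points exist and are strict local minima.

**Theorem 2.4.** *Assume (A1$_\omega$) and (A2). There are $c,C>0$, depending only on $r,M,\kappa$, such that whenever $k\ge1$ and $d+k^8\le cn$, the approximation $I^{(k)}$ is well defined and*
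$$|\log(I/I^{(k)})|\le d\left\{\frac{C(d+k^8)}n\right\}^k.$$
*In particular, for some $c'>0$, the choice $k=\lceil\log n\rceil$ gives $I=I^{(k)}\{1+O(n^{-2})\}$ uniformly over $d\le c'n$.*

**Proof.** The scheme commutes with replacing $f(x)$ by $\delta^{-2}f(\delta x)$ and $n$ by $n\delta^2$, with $w$ unchanged. Take $\delta$ small and fixed. By Cauchy's estimates, we may assume that the first three derivatives of $f-x^Tx/2$ have norm at most $\gamma=10^{-3}$ on the complex ball $|x|<4$.

Put $\epsilon=(d+k^8)/n$ and $\rho=C_1\epsilon$. The absolute constants $C_0,C_1\ge1$ are chosen below, and $c$ is then taken small enough that $\rho\le1/4$ and $C_0\epsilon\le\gamma$. In Parts 1–5, $C$ is absolute and does not depend on $C_0$ or $C_1$.

Let $R_i=1+1/(i+1)$ and $\Delta_i=R_i-R_{i+1}$. For $i\le k$ we have $\Delta_i\ge1/(6k^2)$. The half-width $\eta=w/\sqrt n$ of the integration window therefore satisfies $\eta/\Delta_i=O(\epsilon^{1/4})$, and we may assume $\eta\le\Delta_i/1000$.

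*Part 1: the induction hypothesis.* Define the depth
$$D_q^i(y)=R_i+q/d-|P_q^i(y)|^2.$$
For $0\le i\le k$ we construct open sets $U_q^i\subset\mathbb C^q$, containing zero and decreasing in $i$, on which $P_q^i$ and $\psi_{q+1}^i$ are holomorphic. With $G_q^i=f_q^i\circ P_q^i$, they will have the following properties.

* (a) $D_q^i$ is positive on $U_q^i$ and tends to zero at its boundary.
* (b) If $y\in U_q^i$ and $x=P_q^i(y)$, then $x_{1:j}\in U_j^i$ and $P_j^i(x_{1:j})=x$ for all $j\ge q$. Also $\nabla_zf_q^i(x)=0$.
* (c) $\psi_j^i$ and its first three derivatives are bounded by $C_0(1-2^{-i})$.
* (d) If $i\ge1$, then $|P_q^i-P_q^{i-1}|\le\Delta_{i-1}/500$ and $|G_q^i-G_q^{i-1}|\le\rho^i/D_q^i$ on $U_q^i$.

For $|y|<2$, the map $z\mapsto z-\nabla_zf(y,z)$ is a contraction of $|z|\le1$. Its fixed point defines $P_q^0$, and $U_q^0=\{|y|<2:D_q^0(y)>0\}$ has these properties.

Assume them at level $i$. We write $\Delta=\Delta_i$ and omit the superscript $i$ where no confusion arises. By (c), the first three derivatives of $f_q-x^Tx/2$ are bounded by $2\gamma$. The stationarity equation and its derivatives give
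$$|P_q(y)-(y,0)|\le2\gamma,\quad\|\nabla P_q\|\le2,\quad\|\nabla^2P_q\|\le1,\quad\|\nabla^2G_q-\mathrm{Id}\|\le3\gamma,\quad\|\nabla^3G_q\|\le1.\tag{11}$$
For the last bound we used $\nabla^3G_q=\nabla^3f_q[\nabla P_q,\nabla P_q,\nabla P_q]$. Since $|P_q|^2<3$, property (a) shows that $D_q$, extended by zero, is 8-Lipschitz on $\mathbb C^q$.

*Part 2: the directions of integration.* Fix $x=P_q(y)$. For $j>q$, put $\xi_j=\partial_jP_j(x_{1:j})$ and $\beta_j=|\bar x^T\xi_j|\le4$. We claim that
$$\sum_{j>q}\beta_j^2\le C\sqrt d.\tag{12}$$
Let $W=\nabla_z^2f_q(x)$, so that $\|W-\mathrm{Id}\|\le2\gamma$. Differentiating the stationarity equations shows that the $\xi_j$, restricted to the last $d-q$ coordinates, are the columns of the unique unit lower triangular matrix $T(W)$ for which $WT(W)$ is upper triangular.

Split the indices into two halves and let $\Sigma=W_{11}-W_{12}W_{22}^{-1}W_{21}$. Then
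$$T(W)=\begin{pmatrix}\mathrm{Id}&0\\-W_{22}^{-1}W_{21}&\mathrm{Id}\end{pmatrix}\begin{pmatrix}T(\Sigma)&0\\0&T(W_{22})\end{pmatrix}.$$
The first factor has norm at most $1+3\gamma$. For any $v$, put $\zeta=-W_{22}^{-1}W_{21}v$. Then $(W-\mathrm{Id})(v,\zeta)=(\Sigma v-v,-\zeta)$, so
$$|\Sigma v-v|^2+|\zeta|^2\le4\gamma^2(|v|^2+|\zeta|^2).$$
Thus $\Sigma$, like $W_{22}$, is within $2\gamma$ of the identity. Recursion gives $\|T(W)\|\le(1+3\gamma)^{\lceil\log_2d\rceil}\le2d^{1/4}$, and (12) follows.

*Part 3: the new scalar integrals.* Let $D_{j-1}(y)>\Delta/8$, $x=P_{j-1}(y)$ and $m=x_j$. By (b), $\partial_tG_j(y,m)=0$ and $D:=D_j(y,m)=D_{j-1}(y)+1/d$. By (11),
$$|P_j(y,m+t)|^2\le|x|^2+2\beta_j|t|+6|t|^2$$
for complex $t$, as long as the segment from $(y,m)$ to $(y,m+t)$ stays in $U_j$. Put $\sigma=\frac18\min(\sqrt D,D/\beta_j)$. By (a), the whole disc $|t|\le\sigma$ stays in $U_j$, with depth at least $D/2$. Also $2\eta\le\sigma\le1$.

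In (4) we have $|a-1|\le3\gamma$, and $w$ is large, so the integral is within $1/2$ of one. The principal logarithm defines a holomorphic $\psi_j^{i+1}$ of modulus at most one. We claim that
$$|\psi_j^{i+1}(y)-\psi_j^i(y)|\le C\rho^i\,(D^{-2}+\beta_j^2D^{-3}).\tag{13}$$
For $i=0$ this holds because $D\le3$.

For $i\ge1$, let $u=G_j^i-G_j^{i-1}$. By (d) and Cauchy's estimates, the first two $t$-derivatives of $u(y,m+t)$ are at most $C\rho^i/(D\sigma^2)$ for $|t|\le\eta$. Let $m^-$ be the centre at level $i-1$. By (d), $|m-m^-|\le\Delta_{i-1}/500$ and $D_j^{i-1}(y,m^-)>\Delta_{i-1}/2$. Hence $G_j^{i-1}(y,\cdot)$ satisfies (11) on the disc of radius $\Delta_{i-1}/16$ about $m^-$, which contains both windows. It follows that $|m-m^-|\le2|\partial_tu(y,m)|$. The functions $a$ at the two levels therefore differ by at most $C\rho^i/(D\sigma^2)$, and (4) gives (13).

Now apply Cauchy's estimates on balls of radius $\Delta/64$. On $\{D_{j-1}>\Delta/4\}$, the difference $\psi_j^{i+1}-\psi_j^i$ and its first three derivatives are bounded by
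$$C\rho^i\Delta^{-6}\le C_02^{-i-1}\Delta.\tag{14}$$
The inequality holds for an absolute $C_0$, since $\rho\le1/4$ and $\Delta^{-1}=(i+1)(i+2)$. This fixes $C_0$ and gives (c) at level $i+1$ on these sets.

*Part 4: the new minima.* Let $D_q(y)>\Delta/2$, $x=P_q(y)$ and $S=f_q^{i+1}-f_q^i$. If $|x'-x|\le\Delta/40$, then $D_j(x'_{1:j})>\Delta/4$ for all $j\ge q$. On this ball $f_q^{i+1}$ is defined, with Hessian within $2\gamma$ of the identity. By (14), $|\nabla S(x)|\le\Delta/1000$.

The contraction $z\mapsto z-\nabla_zf_q^{i+1}(y,z)$ thus gives a unique conditional stationary point $x'=P_q^{i+1}(y)$ in the ball, and
$$|x'-x|\le2|\nabla S(x)|\le\Delta/500.\tag{15}$$
By uniqueness and the implicit function theorem, it is holomorphic in $y$.

Define $U_q^{i+1}=\{D_q^i>\Delta/2,\ D_q^{i+1}>0\}$, which contains zero. By (15), $|D_q^{i+1}-D_q^i+\Delta|<\Delta/100$. Hence $D_q^i>0.99\Delta$ on $U_q^{i+1}$, and (a) follows.

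For $y\in U_q^{i+1}$ and $j\ge q$, the Lipschitz bounds give $D_j^i(x'_{1:j})>\Delta/2$ and $|P_j^i(x'_{1:j})-x'|\le3\Delta/500$. The point $x'$ is stationary for $f_j^{i+1}$ in the last $d-j$ coordinates, so uniqueness gives $P_j^{i+1}(x'_{1:j})=x'$. Its depth is at least $D_q^{i+1}(y)>0$. This proves (b).

*Part 5: the contraction.* Put $D_*=D_q^i(y)>\Delta/2$. By Taylor's formula at $x'$ and (15),
$$|G_q^{i+1}(y)-G_q^i(y)|\le|S(x)|+4|\nabla S(x)|^2.$$
By (14), the last term is at most $C\epsilon^2\rho^{2i}\Delta^{-12}\le C\epsilon\rho^i$.

For the first term, note that $D_j(x_{1:j})=D_*+(j-q)/d$. Using (13) and then (12),
$$|S(x)|\le\frac{C\rho^i}n\left\{\sum_{l\ge1}\Big(D_*+\frac ld\Big)^{-2}+\frac{\sqrt d}{D_*^3}\right\}\le\frac{C\rho^i(d+k^4\sqrt d)}{nD_*}\le\frac{C\epsilon\rho^i}{D_*}.$$
Since $D_q^{i+1}\le D_*\le3$, property (d) holds at level $i+1$ for a sufficiently large absolute $C_1$. This completes the induction.

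*Part 6: comparison with $I$.* The construction commutes with conjugation, so all functions are real at real points. The real stationary points are strict local minima, because the Hessians are close to the identity.

For $|y|\le1/10$ we have $D_q^k(y)>1/6$. Part 3 applies also at $i=k$, and gives $\psi_j^{k+1}-\psi_j^k=O(\rho^k)$ there.

For real $|y|\le1/20$, let $\hat p_j(t\mid y)$ be the density on $|t|\le1/20$ proportional to $e^{-nG_j^k(y,t)}$. By (11), its mass outside the window is $O(e^{-c\sqrt n})$, which is $O(\rho^k)$ since $k\le n^{1/8}$ and $\rho\ge1/n$. As in (7),
$$\hat p_j(t\mid y)=N\exp\big[-n\{G_j^k(y,t)-G_{j-1}^k(y)\}+O(\rho^k)\big].$$

Generate $X_1,X_2,\dots$ from these densities, stopping as soon as $|X_{1:j}|>1/20$. On the event of no earlier stop, $X_{1:j}$ has density
$$N^j\exp\big[-n\{G_j^k(x_{1:j})-G_0^k\}+O(d\rho^k)\big].\tag{16}$$
By (c), $G_j^k(y)\ge|y|^2/4-C_0d/n$. By convexity of $f_0^k$ on $|x|\le1/10$, we have $G_0^k\le f_0^k(0)\le C_0d/n$. The probability of ever stopping is therefore at most $de^{Cd-c'n}\le e^{-cn}$. Integrating (16) with $j=d$ over $|x|\le1/20$ gives
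$$\int_{|x|\le1/20}e^{-nf}=I^{(k)}e^{O(d\rho^k)}.$$
By (2), in the original scale, the rest of $I$ is a fraction $O(e^{-cn})$ of the whole. This proves the bound.

For the last assertion, choose $c'$ so that $C(d+\lceil\log n\rceil^8)/n\le e^{-3}$ for all large $n$. $\square$

**Remark 1.** For fixed $d$, the rate $n^{-2}$ reflects the vanishing of odd terms, as in the approximation of posterior moments by Tierney and Kadane (1986). For growing $d$, one must also control the displacement of the conditional modes. Each $g_q$ in the proof of Theorem 2.3 may be of order $d$, but $\sum_qg_q^2$ is only $O(d^2)$.

**Remark 2.** Several devices above come from other contexts. Telescoping identities like (7) underlie efficient importance sampling (Richard and Zhang, 2007) and controlled sequential Monte Carlo (Heng et al., 2020). Gamarnik and Smedira (2024) integrate deterministically by a depth-limited recursion on conditional probabilities, for integrands with a hypergraph structure. Shrinking complex domains and weights given by the distance to the boundary come from proofs of the Cauchy–Kovalevskaya theorem (Nirenberg, 1972; Walter, 1985); here $q/d$ plays the role of time. The halving in Part 2 is the usual argument for triangular truncation (Kwapień and Pełczyński, 1970).

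**Remark 3.** Both forms of (A1), and (A2), are invariant under rotations. Theorems 2.2 and 2.4 therefore hold with the same constants for every ordering of the variables. Theorem 2.3 holds for every ordering that satisfies (A3).

## 3 Examples

### 3.1 A normal scale mixture: sharpness of $d^3/n^2$

Let $3\le d\le n$, $d_1=\lceil d/2\rceil$ and $d_2=d-d_1$. For $y\in\mathbb R^{d_1}$ and $z\in\mathbb R^{d_2}$, take
$$f(y,z)=\tfrac12|y|^2+\tfrac12(1+|y|^2)|z|^2.\tag{17}$$
All our conditions hold with absolute constants and $J=\mathbb R$. The conditional minima are at zero. Hence $e^{-nL_q(0,t)}$ equals $e^{-nt^2/2}(1+t^2)^{-d_2/2}$ for $q\le d_1$, and $e^{-nt^2/2}$ otherwise.

Let $Y_1,\dots,Y_{d_1}$ be independent, with density proportional to the first of these functions. Integrating out $z$ gives
$$\frac I{I^{iL}}=E\left[\left\{\frac{\prod_j(1+Y_j^2)}{1+\sum_jY_j^2}\right\}^{d_2/2}\right].$$
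Split the $Y_j^2$ into two groups of nearly equal size, with sums $S_1$ and $S_2$. By Jensen's inequality and $\log t\ge1-1/t$,
$$\log\frac I{I^{iL}}\ge\frac{d_2}2E\log\frac{(1+S_1)(1+S_2)}{1+S_1+S_2}\ge\frac{d_2}2\,E\Big(\frac{S_1}{1+S_1}\Big)E\Big(\frac{S_2}{1+S_2}\Big).$$
The density of $\sqrt nY_j$ lies between $ce^{-v^2}$ and $Ce^{-v^2/2}$. Thus $ES_l\asymp d/n$ and $ES_l^2\le Cd^2/n^2$. By the Cauchy–Schwarz inequality,
$$E\frac{S_l}{1+S_l}\ge\frac{(ES_l)^2}{E\{S_l(1+S_l)\}}\ge\frac{cd}n.$$
Therefore $\log(I/I^{iL})\ge cd^3/n^2$. Theorem 2.3 is sharp for every $d\ge3$, and in this example $I^{iL}/I\to1$ if and only if $d=o(n^{2/3})$.

### 3.2 Sharpness at every level

Fix $k$, put $\epsilon=d/n$, and apply the version of Section 2.4 to (17). By symmetry all centres are zero. For $q\le d_1$ we can write $G_q^i=\alpha/2+Q_q^i(\alpha)/n$, with $\alpha=|x_{1:q}|^2$. Let $u_q^i=Q_q^i-Q_q^{i-1}$. The remainders below are uniform in $\alpha\ge0$, together with any fixed number of derivatives.

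For $j>d_1$, the function $\psi_j^i$ is the same for all $i\ge1$, and equals $\frac12\log(1+|y|^2)$ up to an exponentially small term. Hence $u_q^1=\frac{d_2}2\log(1+\alpha)+O(d\epsilon)$. Interpolating between consecutive levels gives
$$u_q^{i+1}(\alpha)=\sum_{j=q+1}^{d_1}\int_0^1E_{j,\theta}\{u_j^i(\alpha+v^2/n)-u_j^i(\alpha)\}\,d\theta,$$
where $E_{j,\theta}$ refers to a density on $|v|\le w$ proportional to $\exp\{-v^2/2+O(\epsilon v^2)\}$. Since $E_{j,\theta}v^2=1+O(\epsilon)$, induction yields
$$u_q^{i+1}(\alpha)=\frac{d_2}{2n^i}\binom{d_1-q}i\,\partial_\alpha^i\log(1+\alpha)+O(d\epsilon^{i+1}).$$
Now $\log(I^{(k+1)}/I^{(k)})=-u_0^{k+1}(0)$. Theorem 2.4 at level $k+1$ therefore gives
$$\log\frac I{I^{(k)}}=(-1)^k\,\frac{d_2\,(k-1)!}{2n^k}\binom{d_1}k+O(d\epsilon^{k+1}).$$
For $d\ge2k$ and small $d/n$, the error is exactly of order $d^{k+1}/n^k$. In particular, the number of iterations must grow if $d$ is proportional to $n$.

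### 3.3 Linearised conditional minima

In their Remark 4, RSV suggest saving time by linearising the conditional minima. Theorem 2.3 does not extend to that variant. Take $d=2$ and $f(y,z)=y^2/2+(z-y^2)^2/2$, for which $I=I^{iL}=2\pi/n$. The linearised minimum is $z=0$, so the first factor in (1) becomes
$$\int e^{-n(t^2+t^4)/2}\,dt=N^{-1}\Big\{1-\frac3{2n}+O(n^{-2})\Big\}.$$
The second factor is unchanged. The linearised method is thus only second-order accurate in general.

## 4 Discussion

Scalar re-normalisation gains a full factor $d/n$ over the error $d^2/n$ of Laplace's formula. This gives theoretical support to its use in moderately high dimension, and identifies $n^{2/3}$ as the limit. Iterating through (3) gains the same factor at each step and, for analytic integrands, extends consistency to $d\le cn$.

The results have three limitations. First, scalar integrals and minimisations are treated as exact. Scheme 1 nests them to depth $k$, so its cost grows exponentially in $k$, and Theorem 2.4 does not provide a polynomial-time algorithm. Second, the constants are not optimised, and the asymptotic rate need not be visible at small $n$. RSV report an empirical slope near $-1.5$ in a Gompertz example, which we have not repeated. Third, the dimension-free bounds in (A1) must be checked in each model. They can fail when each random effect is informed by only a small part of the data, and such models are likely to need different norms.
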